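\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\title{A Converse to Double/Debiased Machine Learning:\\ Root-$N$ Inference Requires $N^{-1/6}$ Learning}
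\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Double/debiased machine learning (DML) gives root-$N$ inference on a treatment effect when the nuisance functions can be learned faster than $N^{-1/4}$. Some special structures are known to permit slower learning. We determine how far this can go. Let $\cG$ be an arbitrary class of functions, with no smoothness, sparsity, convexity or symmetry. If any procedure estimates the variance-weighted treatment effect at the root-$N$ rate, uniformly over propensity scores and outcome regressions in $\cG$, then $\cG$ has metric entropy $O(\eps^{-4})$ and can be learned at the rate $N^{-1/6}$. The same conclusion holds for a constant treatment effect when the rate is attainable for every covariate distribution. The exponent $1/6$ is sharp in both cases. Root-$N$ inference is therefore always possible above the learning exponent $1/4$ and never possible below $1/6$, and we show that both outcomes occur in between. The main tool is a variational construction of least favorable priors on arbitrary sets. It yields a finite-sample bound on the power of every test, which also covers two different nuisance classes. Finally, we show that learning is computationally necessary: a polynomial-time black-box reduction turns any test of no effect that is valid for all covariate distributions into a learner for the nuisance class.
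\end{abstract}

\section{Introduction and Motivation}

\subsection{Motivation}

How well must nuisance functions be learnable before root-$N$ inference on a treatment effect is possible? Chernozhukov et al.\ (2018) gave a sufficient condition that refers only to prediction accuracy and so applies to any function class. This paper gives a necessary condition of the same generality. It binds every method of inference, whether or not the method uses orthogonal scores, sample splitting, or any estimate of the nuisance functions.

\begin{example}[Partialling Out]\label{ex:lead}
We observe $N$ independent copies of $W=(Y,D,X)$, where $Y$ is an outcome, $D$ is a treatment and $X$ is a vector of controls. Write $m(X)=\E[D\mid X]$ and $\ell(X)=\E[Y\mid X]$. The regression of $Y-\ell(X)$ on $D-m(X)$ has coefficient
\begin{equation}\label{eq:theta}
\theta=\frac{\kappa}{\E[\Var(D\mid X)]},\qquad \kappa=\E[\Cov(D,Y\mid X)].
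\end{equation}
In the partially linear model of Robinson (1988), $\theta$ is the coefficient on $D$. With a binary, unconfounded treatment and heterogeneous effects, it is the average of the conditional effects with weights $\Var(D\mid X)$. DML estimates $m$ and $\ell$ on one part of the sample and runs the residual regression on the other. The bias of its numerator is
\begin{equation}\label{eq:bias}
\langle \hat m-m,\ \hat\ell-\ell\rangle ,
\end{equation}
where the inner product is that of $L^2$ under the law of $X$. This bias is negligible if both functions are learned at the rate $o(N^{-1/4})$.
\end{example}

\textbf{A Necessary Rate for Every Class.} The rate $N^{-1/4}$ is not always needed. Over H\"older classes, higher-order corrections give root-$N$ estimators even when the nuisance functions are learned more slowly (Robins et al., 2008). One could hope that the structures exploited by modern learners leave much more room. There might be a class whose members are nearly impossible to learn, but whose inner products, which are all that \eqref{eq:bias} involves, are easy to estimate.

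We show that no such class exists. Suppose that $m$ and $\ell$ range over a class $\cG$. Then
\[
\text{$\theta$ is estimable at the rate } N^{-1/2}
\quad\Longrightarrow\quad
\text{$\cG$ is learnable at the rate } N^{-1/6}.
\]
More generally, if $\cG$ has entropy of order $\eps^{-p}$, every estimator of $\theta$ has worst-case error at least of order $N^{-4/(4+p)}$. H\"older classes attain this bound. They are thus the most favorable of all classes with a given entropy.

The converse also limits what can be gained over DML. Whenever some method attains $N^{-1/2}$, DML with a suitable learner attains $N^{-1/3}$.

\medskip
\textbf{Hiding an Effect in an Arbitrary Class.} The known lower bounds for smooth classes use a cube. One divides the covariate space into $k$ cells and adds a bump of height $\eps$ and random sign in each cell. If $m$ and $\ell$ share the signs, then $D$ and $Y$ have covariance $\eps^2$ although the treatment has no effect. Only observations that fall in a common cell can separate this from a real effect, and they carry information of order $N^2\eps^4/k$.

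An arbitrary class need not contain a cube. Large entropy supplies only $e^k$ well-separated functions, and the uniform prior on them may be easy to detect, for instance because they form two clusters. We replace it by the prior that maximizes entropy minus a multiple of a variance. Under that prior, an observation carrying $I$ nats of information explains a fraction of order at most $I/k$ of the largest possible variance. A cube has the same property, and the lower bound needs nothing else.

\medskip
\textbf{Learning as a Computational Necessity.} A class can be learnable in principle and still defeat all efficient algorithms. Could one then adjust for confounding without predicting anything? Run an inference procedure on the data, and again after shuffling the controls. The first run reports the causal effect and the second reports the raw association. If the two differ, the procedure has detected how $(Y,D)$ depends on $X$. We turn this observation into an algorithm that learns the nuisance function from calls to the procedure.

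\subsection{Literature Overview}

We draw on three lines of work: lower bounds for functionals, comparisons of testing with estimation, and reductions from learning to refutation.

Lower bounds for quadratic functionals over smoothness classes go back to Bickel and Ritov (1988) and Birg\'e and Massart (1995). Robins et al.\ (2009) proved the bound for $\kappa$ over H\"older classes. We take from them the idea of hiding an effect behind correlated perturbations of two nuisance functions. Cai and Guo (2017) and Bradic et al.\ (2019) treat sparse classes. Shah and Peters (2020) show that conditional independence cannot be tested without restrictions, and Theorem \ref{thm:power} quantifies this in our setting for each possible restriction. Klaassen (1987) proved a converse of another kind, namely that an asymptotically linear estimator yields an estimator of its influence function. That result gives no learning rate.

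The structure-agnostic bounds of Balakrishnan, Kennedy and Wasserman (2023), Jin, Mackey and Syrgkanis (2025) and Jin and Syrgkanis (2025) concern full neighborhoods of given pilot estimates. Gu et al.\ (2026), Gu (2026) and Hu and Simchi-Levi (2026) refine this approach by separating the approximation and stochastic errors of the learners. These bounds show that \emph{some} problem with given learning errors is hard. They leave open whether the class that a researcher actually assumes is hard. Our bounds hold for \emph{every} class.

The closest general result that we know is due to Jia and Polyanskiy (2025). In the Gaussian sequence model, they show that the sample complexity of goodness-of-fit testing is at least about the square root of that of estimation, for convex compact sets that are invariant under sign changes of the coordinates. Gerber and Polyanskiy (2024) found this relation in specific classes, and Kong and Valiant (2018) exhibit a related gap for linear models. We need neither convexity nor symmetry. Our Lemma \ref{lem:prior} is a variational relative of the pinning lemma, which trades entropy for decorrelation; see Montanari (2008), Raghavendra and Tan (2012) and Eldan (2020).

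Our algorithmic reduction combines two known techniques. One is the hybrid argument of Yao (1982), as used by Vadhan (2017) and Kothari and Livni (2018) to obtain learners from refutation algorithms. The other is boosting by splitting and merging level sets (Mansour and McAllester, 2002; Kalai, 2004; Globus-Harris et al., 2023). What is new in that part is that an inference procedure for a treatment effect supplies the required distinguisher.

\medskip
\textbf{Plan of the Paper.} Section 2 sets up the model and constructs the priors. Section 3 contains the general converse and shows that it is sharp. Section 4 treats constant effects, and Section 5 gives the computational converse. Section 6 works out examples. All proofs are in the Appendix.

\medskip
\textbf{Notation.} The law of $X$ is $Q$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(Q)$. We write $\cN(\eps)$ for the smallest number of closed balls of radius $\eps$, centered in $\cG$, that cover $\cG$. The local packing number $M(\eps)$ is the supremum of the sizes of subsets of $\cG$ whose pairwise distances lie in $(\eps,4\eps]$. Entropy $H$, mutual information $I$ and Kullback--Leibler divergence $\KL$ use natural logarithms, and $\TV$ is total variation distance. Tests and estimators may be randomized. Unless stated otherwise, $C$ and $c$ are positive absolute constants whose values may change from line to line.

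\section{Construction of Least Favorable Priors}

\subsection{Framework}

Let $D$ and $Y$ take values in $\{0,1\}$, and let $X$ take values in any measurable space. All nuisance classes consist of measurable functions with values in $[1/3,2/3]$. For two such classes, $\cP(Q,\cM,\cL)$ is the set of all laws of $W$ with $X\sim Q$, $m\in\cM$ and $\ell\in\cL$. Since $2/9\le\E[\Var(D\mid X)]\le1/4$, the parameters $\theta$ and $\kappa$ in \eqref{eq:theta} have the same sign and the same order of magnitude.

\begin{remark}[Scope]
Binary variables, strong overlap and a known $Q$ make inference easier, so they make a converse stronger. The lower bounds below apply to every larger model. Any uniformly bounded class can be brought into the range $[1/3,2/3]$ by changing the origin and units of $D$ and $Y$.
\end{remark}

With two different classes, large entropy alone cannot cause difficulty, because the classes might vary in orthogonal directions. The relevant notion comes from the bias \eqref{eq:bias}.

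\begin{definition}[\textbf{Aligned Family}]\label{def:aligned}
Let $F$ be a finite set and $\delta>0$. The pairs $(m_f,\ell_f)\in\cM\times\cL$, $f\in F$, form a $\delta$-aligned family if
\[
\langle m_f-m_{f'},\ \ell_f-\ell_{f'}\rangle\ge\delta\qquad\text{for all }f\ne f'.
\]
The diameters of the family are $\rho_m=\max_{f,f'}\|m_f-m_{f'}\|$ and $\rho_\ell=\max_{f,f'}\|\ell_f-\ell_{f'}\|$.
\end{definition}

Mistaking one member of such a family for another gives DML a bias of at least $\delta$. If $\cM=\cL=\cG$, every finite $\eps$-separated subset of $\cG$ gives an $\eps^2$-aligned family, by taking $m_f=\ell_f=f$.

\subsection{Priors That Resist Every Observation}

Suppose that $f$ is drawn from a prior $\nu$ on $F$. An \emph{observation} is any random element $O$ whose law is specified given $f$. We write $\nu_O$ for the resulting posterior.

\begin{lemma}[\textbf{A Prior on an Arbitrary Set}]\label{lem:prior}
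Let $F$ be a finite set with $|F|\ge16$, and let $k=\log|F|$. Let $\Phi$ be a continuous function of the prior with values in $[0,b]$, where $b>0$. There is a prior $\nu$ on $F$ such that
\begin{itemize}
\item[(a)] no point has mass greater than $1/2$;
\item[(b)] every observation $O$ satisfies
\[
\Phi(\nu)-\E\,\Phi(\nu_O)\le \frac{4b}{k}\,I(f;O).
\]
\end{itemize}
\end{lemma}

When $\Phi$ is the variance of a vector-valued function of $f$, the left side of (b) is the mean squared change in its posterior mean. A single prior works for all observations, including those whose design depends on that prior. We use this freedom in Sections 3 and 4.

\section{A Converse to DML: General Theory}

\subsection{A Finite-Sample Bound on Power}

\begin{theorem}[\textbf{Power of Any Test}]\label{thm:power}
Suppose that $\cM\times\cL$ contains a $\delta$-aligned family with $|F|\ge16$ and diameters $\rho_m,\rho_\ell$. Let $\cP_0$ consist of the laws in $\cP(Q,\cM,\cL)$ under which $D$ and $Y$ are independent given $X$. Let $\cP_1$ consist of those with $\theta\ge\delta$. Every test $\varphi$ based on $N$ observations satisfies
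\[
\inf_{P\in\cP_1}\E_P\varphi-\sup_{P\in\cP_0}\E_P\varphi\ \le\ C\,\frac{N\rho_m\rho_\ell}{\sqrt{\log|F|}} .
\]
\end{theorem}

The bound involves the product of the two diameters, as the DML bias does. The constant is absolute, so the classes may change with $N$.

For the rest of this section, $\cM=\cL=\cG$. Let $\delta_N$ be the minimax error, that is, the infimum of the numbers $\delta$ for which some estimator satisfies
\[
\sup_{P\in\cP(Q,\cG,\cG)}\Pr_P(|\hat\theta-\theta|>\delta)\le1/3 .
\]

\begin{corollary}[\textbf{Accuracy Bounds Local Entropy}]\label{cor:local}
If $\delta_N<\eps^2/2$, then $\log M(\eps)\le C(1\vee N^2\eps^4)$.
\end{corollary}

\begin{remark}[Classes of Growing Complexity]
Let $\cG_N$ depend on $N$, as in Chernozhukov et al.\ (2018). If $\delta_N=O(N^{-1/2})$, the corollary shows that the local entropy of $\cG_N$ at a large multiple of $N^{-1/4}$ is $O(N)$. For comparison, DML succeeds if $\cG_N$ has entropy $o(\sqrt N)$ at some scale $o(N^{-1/4})$.
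\end{remark}

\subsection{Inference Implies Learning}

Now let $\cG$ be fixed. A \emph{learner} for $\cG$ receives $N$ independent pairs $(X_i,D_i)$ with $X_i\sim Q$ and $\Pr(D_i=1\mid X_i)=g(X_i)$, and returns an estimate $\hat g$ of $g\in\cG$.

\begin{assumption}[A Rate for the Target Parameter]\label{ass:rate}
There are $A\ge1$ and $\beta\in(0,1/2]$ such that $\delta_N\le AN^{-\beta}$ for all $N$.
\end{assumption}

The assumption holds with $\beta=1/2$ whenever there are uniformly valid confidence intervals whose length is uniformly $O_P(N^{-1/2})$.

\begin{theorem}[\textbf{Necessity of Learning}]\label{thm:learn}
Under Assumption \ref{ass:rate}, the following statements hold, with constants depending only on $A$ and $\beta$.
\begin{itemize}
\item[(a)] $\log\cN(\eps)\le C\eps^{-(4/\beta-4)}$ for all $\eps\in(0,1)$.
\item[(b)] Some learner satisfies $\sup_{g\in\cG}\E\|\hat g-g\|^2\le CN^{-\beta/(2-\beta)}$.
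\item[(c)] DML with this learner estimates $\theta$ with error $O_P(N^{-\beta/(2-\beta)})$, uniformly over $\cP(Q,\cG,\cG)$.
\end{itemize}
In particular, root-$N$ estimability implies that $\log\cN(\eps)\le C\eps^{-4}$ and that $\cG$ can be learned with root mean squared error $O(N^{-1/6})$.
\end{theorem}

\subsection{The Range of Possible Rates}

Say that $\cG$ has \emph{entropy exponent} $p>0$ if $c_1\eps^{-p}\le\log\cN(\eps)\le c_2\eps^{-p}$ for some positive $c_1,c_2$ and all small $\eps$. The corresponding learning rate is $N^{-1/(2+p)}$ (Yang and Barron, 1999). For $s\in(0,1]$, let $\cG_s$ consist of the functions $g:[0,1]\to[1/3,2/3]$ with $|g(x)-g(x')|\le|x-x'|^s$. Under the uniform law, $\cG_s$ has entropy exponent $1/s$ (Kolmogorov and Tikhomirov, 1961) and minimax learning rate $N^{-s/(2s+1)}$ (Stone, 1982).

\begin{theorem}[\textbf{Sharp Range of Minimax Rates}]\label{thm:range}
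In the following statements $N$ is large, and the constants may depend on $p$, $c_1$ and $c_2$.
\begin{itemize}
\item[(a)] Every class with entropy exponent $p$ satisfies
\[
cN^{-4/(4+p)}\ \le\ \delta_N\ \le\ C\big(N^{-1/2}+N^{-2/(2+p)}\big).
\]
\item[(b)] For $p\ge1$ and uniform $Q$, the class $\cG_{1/p}$ has $\delta_N\le C(N^{-1/2}+N^{-4/(4+p)})$.
\item[(c)] For every $p>0$, some class with entropy exponent $p$ has $\delta_N\ge cN^{-2/(2+p)}$.
\end{itemize}
\end{theorem}

The new statement here is the lower bound in (a). The upper bound in (a) is the DML bound, part (b) is known from Robins et al.\ (2008), and part (c) is a standard sparse-mixture argument. We include their short proofs.

\begin{remark}[Tightness of Conditions]
Theorem \ref{thm:range} describes everything that the entropy exponent says about root-$N$ estimation. For $p\le2$ it is always possible, and for $p>4$ it is never possible. For each $p\in(2,4]$ it is possible for some classes and impossible for others. The thresholds $p=2$ and $p=4$ correspond to the learning rates $N^{-1/4}$ and $N^{-1/6}$. Part (b) also shows that the exponents in Theorem \ref{thm:learn}(a) and (b) cannot be improved for any $\beta$.
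\end{remark}

\section{Inference on Constant Treatment Effects}

The alternatives used in Theorem \ref{thm:power} have effects that vary with $X$. We now ask the procedure to work only under exact partial linearity. Let $\cC(Q,\cG)$ consist of the laws with $X\sim Q$ and
\begin{equation}\label{eq:plr}
\E[D\mid X]=m(X),\qquad \E[Y\mid D,X]=\theta D+(1-\theta)g(X),\qquad m,g\in\cG,\quad\theta\in[0,1].
\end{equation}
The factor $1-\theta$ keeps the probabilities in $[0,1]$.

No converse can hold in this model for a single $Q$. If all members of $\cG$ equal $1/2$ on a set of probability $1/2$, then $\theta$ can be estimated on that set, however complex the class is elsewhere. We therefore let $Q$ vary.

\begin{assumption}[Power Against Local Constant Effects]\label{ass:const}
There is $A\ge1$ with the following property. For every $Q$ and $N$, some test based on $N$ observations from $\cC(Q,\cG)$ rejects with probability at most $1/3$ whenever $\theta=0$, and with probability at least $2/3$ whenever $\theta\ge A/\sqrt N$. The test may depend on $Q$.
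\end{assumption}

\begin{theorem}[\textbf{Necessity of Learning in the Partially Linear Model}]\label{thm:const}
\leavevmode
\begin{itemize}
\item[(a)] Under Assumption \ref{ass:const}, $\log\cN(\eps)\le CA^5\eps^{-4}$ for every $Q$ and every $\eps\in(0,1)$. Consequently, one learner attains root mean squared error $O(N^{-1/6})$ uniformly over $g\in\cG$ and $Q$.
\item[(b)] The class $\cG_{1/4}$ satisfies Assumption \ref{ass:const}. Hence neither exponent in (a) can be improved.
\end{itemize}
\end{theorem}

\begin{remark}[Average and Local Average Treatment Effects]
In model \eqref{eq:plr}, the average treatment effect and the average effect on the treated both equal $\theta$. With $D$ as its own instrument, so do the local average treatment effect and the partially linear IV coefficient. A uniformly root-$N$ consistent estimator of any of these parameters, in any model that contains $\cC(Q,\cG)$ for all $Q$, gives a test as in Assumption \ref{ass:const}. Part (a) thus applies to each application in Sections 4 and 5 of Chernozhukov et al.\ (2018).
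\end{remark}

\section{From Inference to Learning in Polynomial Time}

The learners obtained so far search over a net and may be very slow. In this section the learner calls the inference procedure as a subroutine and needs no description of $\cG$. The procedure is now a single algorithm that is not told $Q$.

\begin{theorem}[\textbf{An Inference Procedure Yields a Learner}]\label{thm:comp}
Let $\cG$ contain all constants in $[1/3,2/3]$, and let $\delta\in(0,1)$.
\begin{itemize}
\item[(a)] Suppose that a test based on $N$ observations has the following properties in $\cC(Q,\cG)$ for every $Q$. It rejects with probability at most $1/3$ when $\theta=0$ and $m=g$. It rejects with probability at least $2/3$ when $m$ and $g$ are constant and $\theta\ge\delta$. Then an algorithm that calls the test, and samples $(Y,D,X)$ from any such law with $\theta=0$ and $m=g$, returns $\hat g$ with $\E\|\hat g-g\|^2\le C\delta$.
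\item[(b)] Suppose that an estimator based on $N$ observations satisfies $\Pr_P(|\hat\kappa-\kappa|>\delta)\le1/4$ for all $Q$ and all $P\in\cP(Q,\cG,\cG)$. Then an algorithm that calls the estimator, and samples only pairs $(X,D)$ with $\E[D\mid X]=g(X)$, returns $\hat g$ with $\E\|\hat g-g\|^2\le C\delta$, for every $Q$ and every $g\in\cG$.
\end{itemize}
In both cases, the numbers of samples, calls and other operations needed to construct $\hat g$ and to evaluate it at a point are bounded by a fixed polynomial in $N/\delta$.
\end{theorem}

Part (a) asks little of the test. It must control size under confounding, and it needs power only in randomized experiments whose controls are irrelevant. Part (b) and DML together give an equivalence.

\begin{corollary}[\textbf{Equivalence of Adjustment and Prediction}]\label{cor:equiv}
For each $d$, let $\cG^{(d)}$ be a class on $\{0,1\}^d$ that contains all constants in $[1/3,2/3]$. The following are equivalent, where both guarantees are uniform over $Q$ and the class.
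\begin{itemize}
\item[(i)] The parameter $\kappa$ can be estimated within $\delta$, with probability $3/4$, in time polynomial in $d$ and $1/\delta$.
\item[(ii)] The class $\cG^{(d)}$ can be learned with mean squared error $\delta$ in time polynomial in $d$ and $1/\delta$.
\end{itemize}
\end{corollary}

\section{Examples}

\subsection{Shape Restrictions}

Let $Q$ be uniform on $[0,1]^d$. For $d\ge3$, coordinatewise monotone functions have entropy exponent $2(d-1)$ (Gao and Wellner, 2007). Theorem \ref{thm:range} gives $\delta_N\ge cN^{-2/(d+1)}$, so monotone confounding rules out root-$N$ inference as soon as $d\ge4$. Bounded convex functions have exponent $d/2$ (Guntuboyina and Sen, 2013). This gives $\delta_N\ge cN^{-8/(8+d)}$ and rules out root-$N$ inference for $d\ge9$. By Theorem \ref{thm:const}, Assumption \ref{ass:const} fails in the same dimensions. In each case the published entropy bound is the only input.

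\subsection{Unequal Smoothness}

Let $Q$ again be uniform on $[0,1]^d$, and let $\cM$ and $\cL$ be H\"older balls around the constant $1/2$, of orders $s_1$ and $s_2$. Put $s=(s_1+s_2)/2$. Take $k$ disjoint bumps with heights of order $k^{-s_1/d}$ in $m$ and $k^{-s_2/d}$ in $\ell$, and choose their common signs from a Varshamov--Gilbert code. This is an aligned family with $\delta\asymp\rho_m\rho_\ell\asymp k^{-2s/d}$ and $\log|F|\asymp k$. Taking $k$ to be a large multiple of $N^{2d/(4s+d)}$ in Theorem \ref{thm:power} recovers the lower bound $N^{-4s/(4s+d)}$ of Robins et al.\ (2009).

\subsection{Confounding by Logical Rules}

Let $\cG^{(d)}$ consist of the constants and the functions $(1+h)/3$, where $h$ is a formula in disjunctive normal form with at most $d$ terms. The entropy is polynomial in $d$ and $\log(1/\eps)$, so DML with exhaustive search needs only polynomially many observations.

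Labeled examples $(X,h(X))$ suffice to simulate the data in Theorem \ref{thm:comp}(a). Thresholding $\hat g$ at $1/2$ predicts $h$ with error probability at most $36\|\hat g-g\|^2$. Polynomial-time tests of no effect would therefore make these formulas learnable in polynomial time. Daniely and Vardi (2021) rule this out, assuming that local pseudorandom generators with polynomial stretch exist.

\subsection{Comments on the Results}

Three limits should be kept in mind. The necessary learning rate concerns a class shared by the two nuisance functions; for different classes we bound only aligned families. The converse for constant effects is proved at the root-$N$ rate and not at slower rates. Finally, the polynomial in Theorem \ref{thm:comp} is much larger than the sample size in Theorem \ref{thm:learn}, and we do not know whether an efficient reduction can attain the exponent $1/6$.

\section*{References}
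\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Balakrishnan, S., E. H. Kennedy and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

Bickel, P. J. and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.

Birg\'e, L. and P. Massart (1995). Estimation of integral functionals of a density. \emph{Annals of Statistics} 23, 11--29.

Bradic, J., V. Chernozhukov, W. K. Newey and Y. Zhu (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Cai, T. T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Annals of Statistics} 45, 615--646.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21, C1--C68.

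Daniely, A. and G. Vardi (2021). From local pseudorandom generators to hardness of learning. \emph{Conference on Learning Theory}.

Eldan, R. (2020). Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. \emph{Probability Theory and Related Fields} 176, 737--755.

Gao, F. and J. A. Wellner (2007). Entropy estimate for high-dimensional monotonic functions. \emph{Journal of Multivariate Analysis} 98, 1751--1764.

Gerber, P. R. and Y. Polyanskiy (2024). Likelihood-free hypothesis testing. \emph{IEEE Transactions on Information Theory} 70.

Globus-Harris, I., D. Harrison, M. Kearns, A. Roth and J. Sorrell (2023). Multicalibration as boosting for regression. \emph{International Conference on Machine Learning}.

Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.

Gu, Y., Q. Yin, T. Cai and J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.

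Guntuboyina, A. and B. Sen (2013). Covering numbers for convex functions. \emph{IEEE Transactions on Information Theory} 59, 1957--1965.

Gy\"orfi, L., M. Kohler, A. Krzy\.zak and H. Walk (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

Hu, H. and D. Simchi-Levi (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.

Jia, Z. and Y. Polyanskiy (2025). Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734.

Jin, J., L. Mackey and V. Syrgkanis (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

Jin, J. and V. Syrgkanis (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.

Kalai, A. (2004). Learning monotonic linear functions. \emph{Conference on Learning Theory}.

Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. \emph{Annals of Statistics} 15, 1548--1562.

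Kolmogorov, A. N. and V. M. Tikhomirov (1961). $\eps$-entropy and $\eps$-capacity of sets in functional spaces. \emph{American Mathematical Society Translations, Series 2}, 17, 277--364.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. \emph{Advances in Neural Information Processing Systems}.

Kothari, P. K. and R. Livni (2018). Improper learning by refuting. \emph{Innovations in Theoretical Computer Science}.

Mansour, Y. and D. McAllester (2002). Boosting using branching programs. \emph{Journal of Computer and System Sciences} 64, 103--112.

Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{European Transactions on Telecommunications} 19, 385--403.

Raghavendra, P. and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{Symposium on Discrete Algorithms}.

Rakhlin, A., K. Sridharan and A. B. Tsybakov (2017). Empirical entropy, minimax regret and minimax risk. \emph{Bernoulli} 23, 789--824.

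Robins, J., L. Li, E. Tchetgen Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, 335--421.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3, 1305--1321.

Robinson, P. M. (1988). Root-$N$-consistent semiparametric regression. \emph{Econometrica} 56, 931--954.

Shah, R. D. and J. Peters (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Annals of Statistics} 48, 1514--1538.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics} 10, 1040--1053.

Vadhan, S. (2017). On learning vs.\ refutation. \emph{Conference on Learning Theory}.

Yang, Y. and A. Barron (1999). Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics} 27, 1564--1599.

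Yao, A. C. (1982). Theory and applications of trapdoor functions. \emph{Symposium on Foundations of Computer Science}.

Yatchew, A. (1997). An elementary estimator of the partial linear model. \emph{Economics Letters} 57, 135--143.
\par\endgroup

\appendix
\section*{Appendix: Proofs of Results}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lemma}{0}

\subsection{Useful Lemmas}

We use Pinsker's inequality $\TV\le\sqrt{\KL/2}$ and the bound $\KL\le\chi^2$. The latter gives
\begin{equation}\label{eq:ber}
\KL(\Ber(a)\,\|\,\Ber(a'))\le\frac{(a-a')^2}{a'(1-a')} .
\end{equation}
If $O$ consists of $n$ independent draws from $P_f$ given $f$, then for any fixed law $P_*$,
\begin{equation}\label{eq:mi}
I(f;O)\le n\,\E\,\KL(P_f\,\|\,P_*).
\end{equation}

\begin{lemma}[Covering and Local Packing]\label{lem:cover}
We have $\cN(\eps)\le\cN(2\eps)M(\eps)$ for all $\eps>0$, and $\cN(\eps)=1$ for $\eps\ge1/3$.
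\end{lemma}

\begin{proof}
In a ball of radius $2\eps$, take a maximal subset of $\cG$ with pairwise distances greater than $\eps$. It has at most $M(\eps)$ elements, and it is an $\eps$-net of the part of $\cG$ in that ball. The second claim holds because $\cG$ has diameter at most $1/3$.
\end{proof}

The next lemma quotes two published results. Part (a) follows from Theorem 7.1 of Gy\"orfi et al.\ (2002). Part (b) is the bound for well-specified regression in Rakhlin, Sridharan and Tsybakov (2017), and is subject to the usual measurability conventions.

\begin{lemma}[Entropy Implies Learning]\label{lem:learn}
Let the responses and all functions take values in $[0,1]$, and let $g$ be the regression function.
\begin{itemize}
\item[(a)] Least squares over a finite class $F$ satisfies
$\E\|\hat g-g\|^2\le2\min_{f\in F}\|f-g\|^2+C(1+\log|F|)/N$.
\item[(b)] Suppose that $\log\cN(\eps)\le K\eps^{-p}$ for all $\eps>0$ and all empirical measures $Q$. Then some estimator satisfies $\E\|\hat g-g\|^2\le C(K,p)N^{-2/(2+p)}$ for all $Q$ and all $g\in\cG$.
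\end{itemize}
\end{lemma}

\subsection{Proof of Lemma \ref{lem:prior}}

Let $\lambda=k/(4b)$, and let $\nu$ maximize the continuous function $H(\mu)-\lambda\Phi(\mu)$ over the compact set of priors $\mu$ on $F$.

At the uniform prior, this function is at least $3k/4$. Since $\Phi\ge0$, it follows that $H(\nu)\ge3k/4$. If $a$ is the largest mass of $\nu$, then
\[
H(\nu)\le\log2+(1-a)k\le k/4+(1-a)k,
\]
because $k\ge4\log2$. Hence $a\le1/2$, which proves (a).

Every posterior $\nu_O$ is itself a prior on $F$, so $H(\nu_O)-\lambda\Phi(\nu_O)\le H(\nu)-\lambda\Phi(\nu)$. Taking expectations gives
\[
\lambda\{\Phi(\nu)-\E\,\Phi(\nu_O)\}\le H(\nu)-\E\,H(\nu_O)=I(f;O),
\]
which is (b). \qed

\subsection{Proof of Theorem \ref{thm:power}}

Let $k=\log|F|$. Steps 1--4 construct a mixture of null laws and a mixture of laws with $\kappa\ge\delta/4$, and compare both with a common reference law. These requirements are symmetric in $D$ and $Y$, so we may assume that $\rho_\ell\le\rho_m$.

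\medskip\noindent
\textbf{Step 1.} (Choice of the prior.) For a prior $\mu$ on $F$, let $m_\mu(x)$ and $\ell_\mu(x)$ be the $\mu$-means of $m_f(x)$ and $\ell_f(x)$, and let $\tau_\mu(x)$ be their covariance. Draw $f\sim\mu$ and $X\sim Q$ independently, and then draw $D\sim\Ber(m_f(X))$. The function $y_\mu(x,d)=\E[\ell_f(X)\mid X=x,D=d]$ takes values in $[1/3,2/3]$ and is given by
\begin{equation}\label{eq:y}
y_\mu(\cdot,1)=\ell_\mu+\frac{\tau_\mu}{m_\mu},\qquad
y_\mu(\cdot,0)=\ell_\mu-\frac{\tau_\mu}{1-m_\mu}.
\end{equation}
Define the continuous function
\[
\Phi(\mu)=\E\{\ell_f(X)-\ell_\mu(X)\}^2+\E\{\ell_f(X)-y_\mu(X,D)\}^2 .
\]
Each term is the error of a conditional expectation. It is therefore at most the error of predicting by $\ell_{f_0}(X)$ for a fixed $f_0\in F$, which is at most $\rho_\ell^2$. Let $\nu$ be the prior of Lemma \ref{lem:prior} with $b=2\rho_\ell^2$. Write $\tau=\tau_\nu$ and
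\[
\Delta_\mu=|\ell_\mu-\ell_\nu|+|y_\mu(\cdot,0)-y_\nu(\cdot,0)|+|y_\mu(\cdot,1)-y_\nu(\cdot,1)| .
\]

Let $O$ be any observation, and draw $(X,D)$ independently of $O$ given $f$. Orthogonality of conditional expectations gives
\[
\Phi(\nu)-\E\,\Phi(\nu_O)=\E\{\ell_{\nu_O}(X)-\ell_\nu(X)\}^2+\E\{y_{\nu_O}(X,D)-y_\nu(X,D)\}^2 .
\]
Given $(X,O)$, each value of $D$ has probability at least $1/3$. Hence Lemma \ref{lem:prior}(b) yields
\begin{equation}\label{eq:Delta}
\E\|\Delta_{\nu_O}\|^2\le9\{\Phi(\nu)-\E\,\Phi(\nu_O)\}\le72\rho_\ell^2\,I(f;O)/k .
\end{equation}

We also need a pointwise bound. Put $u_\mu=y_\mu(\cdot,1)-y_\mu(\cdot,0)=\tau_\mu/\{m_\mu(1-m_\mu)\}$. Then $\ell_\mu=y_\mu(\cdot,0)+m_\mu u_\mu$. Subtracting the same identity for $\nu$ gives
\[
u_\nu(m_\mu-m_\nu)=(\ell_\mu-\ell_\nu)-(1-m_\mu)\{y_\mu(\cdot,0)-y_\nu(\cdot,0)\}-m_\mu\{y_\mu(\cdot,1)-y_\nu(\cdot,1)\}.
\]
Since $|\tau|\le|u_\nu|/4$, every prior $\mu$ satisfies
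\begin{equation}\label{eq:tm}
|\tau|\,|m_\mu-m_\nu|\le\Delta_\mu/4 .
\end{equation}

\medskip\noindent
\textbf{Step 2.} (Two mixtures and a reference law.) Define the law $\mathsf P_0$ of the sample as follows. Draw $f\sim\nu$. Then draw $N$ independent observations in which $D$ and $Y$ are independent given $X$, with means $m_f(X)$ and $\ell_f(X)$. This is a mixture of null laws.

To define $\mathsf P_1$, draw $f$ and $f'$ independently from $\nu$. For each $i$, draw $X_i\sim Q$ and conditionally independent auxiliary labels
\[
Z_i\sim\Ber(2m_f(X_i)-1/2),\qquad Z_i'\sim\Ber(2\ell_{f'}(X_i)-1/2).
\]
Their means lie in $[1/6,5/6]$. Let $K(1\mid z)=1/4+z/2$ and $K(0\mid z)=1-K(1\mid z)$. Set $(D_i,Y_i)=(d,y)$ with probability
\[
K(d\mid Z_i)K(y\mid Z_i')+(-1)^{d+y}\tau(X_i).
\]
These four numbers sum to one. They are positive because $K\ge1/4$ and $|\tau|\le1/36$.

Given $(f,f')$, the observations are independent, with $m=m_f$, $\ell=\ell_{f'}$ and $\Cov(D,Y\mid X)=\tau(X)$. Their law belongs to $\cP(Q,\cM,\cL)$. By alignment and Lemma \ref{lem:prior}(a), it has
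\[
\kappa=\int\tau\,dQ=\tfrac12\,\E\langle m_f-m_{f'},\ell_f-\ell_{f'}\rangle\ge\tfrac{\delta}{2}\Pr(f\ne f')\ge\delta/4 ,
\]
where the expectation and the probability refer to two independent draws from $\nu$.

The array $(X_i,D_i)_{i\le N}$ has the same law under $\mathsf P_0$ and $\mathsf P_1$. Let $\mathsf R$ give the array this law, and make the $Y_i$ conditionally independent with means $y_\nu(X_i,D_i)$. Let $\mathcal F_i$ be any $\sigma$-field that contains the whole array and $Y_1,\dots,Y_{i-1}$. The chain rule, \eqref{eq:ber} and Jensen's inequality give, for $j=0,1$,
\begin{equation}\label{eq:chain}
\KL(\mathsf P_j\,\|\,\mathsf R)\le\frac92\sum_{i=1}^N\E\big\{\Pr(Y_i=1\mid\mathcal F_i)-y_\nu(X_i,D_i)\big\}^2 ,
\end{equation}
where the right side is computed under $\mathsf P_j$.

\medskip\noindent
\textbf{Step 3.} (The null mixture.) Fix $i$. Let $O$ consist of all observations other than $W_i$, and let $\mathcal F_i$ be generated by $(X_i,D_i,O)$. Under $\mathsf P_0$,
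\[
\Pr(Y_i=1\mid\mathcal F_i)=y_{\nu_O}(X_i,D_i).
\]
By \eqref{eq:ber} and \eqref{eq:mi}, with $P_*$ the law of one observation under a fixed $f_0$, we have $I(f;O)\le\frac92N(\rho_m^2+\rho_\ell^2)\le9N\rho_m^2$. Since $X_i$ is independent of $O$, \eqref{eq:Delta} and \eqref{eq:chain} give
\[
\KL(\mathsf P_0\,\|\,\mathsf R)\le CN^2\rho_m^2\rho_\ell^2/k .
\]

\medskip\noindent
\textbf{Step 4.} (The alternative mixture.) Fix $i$, and let $O=(X_j,Z_j)_{j\ne i}$ and $O'=(X_j,Z_j')_{j\ne i}$. The likelihood factorizes, so the posterior of $(f,f')$ given $(O,O')$ is $\nu_O\otimes\nu_{O'}$. Let $\mathcal F_i$ be generated by $X_i$, $D_i$, $O$, $O'$ and $(D_j,Y_j)_{j\ne i}$. The last group of variables is obtained from $(O,O')$ by independent randomization and adds no information. Therefore, with all functions evaluated at $X_i$,
\[
\Pr(Y_i=1\mid\mathcal F_i)=
\begin{cases}
\ell_{\nu_{O'}}+\tau/m_{\nu_O}, & D_i=1,\\
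\ell_{\nu_{O'}}-\tau/(1-m_{\nu_O}), & D_i=0.
\end{cases}
\]
By \eqref{eq:y} and \eqref{eq:tm}, this differs from $y_\nu(X_i,D_i)$ by at most
\[
|\ell_{\nu_{O'}}-\ell_\nu|+9|\tau|\,|m_{\nu_O}-m_\nu|\le\Delta_{\nu_{O'}}+\tfrac94\Delta_{\nu_O}.
\]
By \eqref{eq:ber} and \eqref{eq:mi}, $I(f;O)\le CN\rho_m^2$ and $I(f';O')\le CN\rho_\ell^2\le CN\rho_m^2$. Inequality \eqref{eq:Delta} holds for every observation, so it applies to both $O$ and $O'$. With \eqref{eq:chain}, this gives
\[
\KL(\mathsf P_1\,\|\,\mathsf R)\le CN^2\rho_m^2\rho_\ell^2/k .
\]

\medskip\noindent
\textbf{Step 5.} (Conclusion.) Pinsker's inequality and the triangle inequality give $\TV(\mathsf P_0,\mathsf P_1)\le CN\rho_m\rho_\ell/\sqrt k$. Every law with $\kappa\ge\delta/4$ has $\theta\ge\delta$, so $\mathsf P_1$ is a mixture over $\cP_1$. The left side of the asserted inequality is at most $\E_{\mathsf P_1}\varphi-\E_{\mathsf P_0}\varphi$, which is at most $\TV(\mathsf P_0,\mathsf P_1)$. \qed

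\subsection{Proofs of Corollary \ref{cor:local} and Theorem \ref{thm:learn}}

If $\delta_N<\eps^2/2$, some test of the form $1\{\hat\theta>\eps^2/2\}$ has size at most $1/3$ and has power at least $2/3$ against $\theta\ge\eps^2$. Let $F\subset\cG$ be finite, with $|F|\ge16$ and pairwise distances in $(\eps,4\eps]$. It gives an $\eps^2$-aligned family with both diameters at most $4\eps$. Theorem \ref{thm:power} yields $1/3\le CN\eps^2/\sqrt{\log|F|}$. This proves the corollary.

For the theorem, put $p=4/\beta-4$, and let the constants depend on $A$ and $\beta$. Given $\eps\in(0,1)$, take $N=\lceil(4A/\eps^2)^{1/\beta}\rceil$. Then $\delta_N\le\eps^2/4$, and the corollary gives $\log M(\eps)\le C\eps^{-p}$. Apply Lemma \ref{lem:cover} at the scales $\eps,2\eps,4\eps,\dots$ and sum the geometric series to obtain (a).

For (b), apply Lemma \ref{lem:learn}(a) to an $\eps$-net with $\eps=N^{-1/(2+p)}$. The mean squared error is at most $CN^{-2/(2+p)}$, and $2/(2+p)=\beta/(2-\beta)$.

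For (c), condition on the training fold. The average of $(D-\hat m(X))(Y-\hat\ell(X))$ over the other fold has mean $\kappa+\langle\hat m-m,\hat\ell-\ell\rangle$ and variance $O(1/N)$. The same holds with $D$ in place of $Y$, and this estimates the denominator in \eqref{eq:theta}, which is at least $2/9$. With a fixed number of folds, the error of DML is therefore
\begin{equation}\label{eq:dml}
O_P\big(N^{-1/2}+\|\hat m-m\|^2+\|\hat\ell-\ell\|^2\big),
\end{equation}
and (c) follows from (b). \qed

\subsection{Proof of Theorem \ref{thm:range}}

\textbf{Part (a).} The upper bound follows from Lemma \ref{lem:learn}(a) and \eqref{eq:dml}. For the lower bound, choose an integer $J\ge1$ with $c_22^{-Jp}\le c_1/2$. By Lemma \ref{lem:cover}, for small $\eps$,
\[
\sum_{j=0}^{J-1}\log M(2^j\eps)\ge\log\cN(\eps)-\log\cN(2^J\eps)\ge c_1\eps^{-p}/2 .
\]
Hence some $\eps'\in[\eps,2^J\eps]$ has $\log M(\eps')\ge c_1\eps^{-p}/(2J)$. Take $\eps=aN^{-2/(4+p)}$, so that $N^2\eps^4=a^{4+p}\eps^{-p}$. If the constant $a$ is small enough and $N$ is large, the conclusion of Corollary \ref{cor:local} fails at $\eps'$. Therefore $\delta_N\ge\eps^2/2$.

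\medskip\noindent
\textbf{Part (b).} Let $s=1/p$. Divide $[0,1]$ into $k$ equal bins, and let $\Pi$ be the operator that averages over bins. Consider
\[
U=\frac{k}{N(N-1)}\sum_{i\ne j}1\{X_i\text{ and }X_j\text{ lie in the same bin}\}D_iY_j .
\]
Its mean is $\langle\Pi m,\Pi\ell\rangle$, which differs from $\langle m,\ell\rangle$ by $|\langle m-\Pi m,\ell-\Pi\ell\rangle|\le k^{-2s}$. The kernel of $U$ has second moment at most $k$, and its conditional means given one argument are at most one. Hence $\Var(U)\le C(1/N+k/N^2)$.

Take $k=\lceil N^{2/(4s+1)}\rceil$. Then $N^{-1}\sum_iD_iY_i-U$ estimates $\kappa$ with root mean squared error at most $C(N^{-1/2}+N^{-4/(4+p)})$. The denominator of $\theta$ is estimated in the same way, with $D$ in place of $Y$.

\medskip\noindent
\textbf{Part (c).} Let $Q$ be uniform on $[0,1]$, and let $r_1,r_2,\dots$ be the Rademacher functions. Let $\cG$ consist of the constant $1/2$ and the functions $1/2+2^{-j}r_i$ with $j\ge3$ and $i\le M_j=\lceil\exp(2^{jp})\rceil$. The functions at level $j$ are at distance $2^{-j}$ from $1/2$ and at distance $2^{-j}\sqrt2$ from each other. So $\cG$ has entropy exponent $p$.

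Fix $j$ and put $u=2^{-j}$. Let $P_i$ be the null law with $m=\ell=1/2+ur_i$. Let $P_*$ have $m=\ell=1/2$ and conditional covariance $u^2$, so that $\theta(P_*)=4u^2$. The conditional probabilities of $(D,Y)$ under $P_i$ and $P_*$ differ only at $(1,1)$ and $(0,0)$, where the differences are $\pm ur_i(X)$. Consequently, the functions $dP_i/dP_*-1$ are orthogonal in $L^2(P_*)$ and have squared norm at most $8u^2$. It follows that
\[
\chi^2\Big(M_j^{-1}\sum_{i\le M_j}P_i^N\,\Big\|\,P_*^N\Big)\le e^{8Nu^2}/M_j .
\]
Let $j\ge3$ be the smallest integer with $2^{jp}\ge8N4^{-j}+1$. Then $u\asymp N^{-1/(2+p)}$, and the total variation distance is at most $e^{-1/2}/2<1/3$. Hence $\delta_N\ge2u^2$. \qed

\subsection{Proof of Theorem \ref{thm:const}}

Fix $Q$. Let $F\subset\cG$ be finite, with $|F|\ge16$ and pairwise distances in $(\eps,4\eps]$, and put $k=\log|F|$. Steps 1--3 show that $k\le CA^5\eps^{-4}$. Part (a) then follows from Lemmas \ref{lem:cover} and \ref{lem:learn}(b). Step 4 proves part (b).

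\medskip\noindent
\textbf{Step 1.} (A region where the spurious effect is nearly constant.) Define
\[
\Phi(\mu)=\int\big\{\Var_\mu(f(x))+\Var_\mu(f(x)^2)\big\}\,dQ(x).
\]
Since $|f^2-f_0^2|\le\frac43|f-f_0|$, we have $\Phi\le48\eps^2$. Let $\nu$ be the prior of Lemma \ref{lem:prior} with $b=48\eps^2$, and let $\bar f$ be its mean. Put
\[
r(x)=\frac{\Var_\nu(f(x))}{\bar f(x)(1-\bar f(x))}\in[0,1/8].
\]
By Lemma \ref{lem:prior}(a) and separation, $\int\Var_\nu(f(x))\,dQ(x)\ge\eps^2/4$. Hence $\int r\,dQ\ge\eps^2$.

Let $\eta=1/(12A)$. For $j\ge0$, put $t_j=(\eps^2/2)(1+\eta)^j$ and $q_j=Q(t_j\le r<t_{j+1})$. Then $(1+\eta)\sum_jq_jt_j\ge\eps^2/2$. Some $j$ must satisfy $q_jt_j^2\ge\eta\eps^4/16$. Otherwise we would have
\[
(1+\eta)\sum_jq_jt_j<(1+\eta)\,\frac{\eta\eps^4}{16}\cdot\frac{2(1+\eta)}{\eta\eps^2}\le\frac{\eps^2}{2}.
\]
Fix such a $j$. Write $t=t_j$ and $q=q_j$, and let $Q'$ be $Q$ conditioned on $\{t\le r<(1+\eta)t\}$. We have
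\begin{equation}\label{eq:level}
\eps^2/2\le t\le1/8,\qquad qt^2\ge\eta\eps^4/16 .
\end{equation}
Take $N=\lceil A^2/t^2\rceil$, so that $t\ge A/\sqrt N$ and $N\le2A^2/t^2$.

\medskip\noindent
\textbf{Step 2.} (The test forces dependence between observations.) Consider four laws for a sample of size $N$ with covariates drawn from $Q'$.
\begin{itemize}
\item Under $\mathsf P_0$, draw $f\sim\nu$ and use \eqref{eq:plr} with $m=g=f$ and $\theta=0$.
\item Under $\mathsf R_0$, the observations are independent and have the same marginal law as under $\mathsf P_0$.
\item Under $\mathsf P_1$, draw $f,f'$ independently from $\nu$ and use \eqref{eq:plr} with $m=f$, $g=f'$ and $\theta=t$.
\item Under $\mathsf R_1$, use the equations in \eqref{eq:plr} with $m=g=\bar f$ and $\theta=t$.
\end{itemize}
Assumption \ref{ass:const}, applied to $Q'$, gives $\TV(\mathsf P_0,\mathsf P_1)\ge1/3$.

Under both $\mathsf R_0$ and $\mathsf R_1$, the conditional means of $D$ and $Y$ equal $\bar f$. The conditional covariances are $r\bar f(1-\bar f)$ and $t\bar f(1-\bar f)$, which differ by at most $\eta t/4$. Under $\mathsf R_1$, each value of $(D,Y)$ has conditional probability at least $1/9-1/32>1/13$. Hence $\KL(\mathsf R_0\,\|\,\mathsf R_1)\le4N\eta^2t^2\le8A^2\eta^2$, and $\TV(\mathsf R_0,\mathsf R_1)\le2A\eta=1/6$.

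To generate $\mathsf P_1$, draw labels $D_i\sim\Ber(f(X_i))$ and $D_i'\sim\Ber(f'(X_i))$. Let $Y_i$ equal $D_i$ with probability $t$ and $D_i'$ otherwise. Given the covariates, the two label vectors are independent, and each has the law of the treatment vector under $\mathsf P_0$. The same recipe generates $\mathsf R_1$ from two copies of the treatment vector under $\mathsf R_0$. Therefore $\TV(\mathsf P_1,\mathsf R_1)\le2\,\TV(\mathsf P_0,\mathsf R_0)$. The triangle inequality now gives
\begin{equation}\label{eq:dep}
\TV(\mathsf P_0,\mathsf R_0)\ge1/18 .
\end{equation}

\medskip\noindent
\textbf{Step 3.} (The prior limits dependence.) Let $O$ consist of the first $i-1$ observations under $\mathsf P_0$. Given $O$ and $X_i=x$, the four probabilities of $(D_i,Y_i)$ are fixed affine functions of $\E[f(x)\mid O]$ and $\E[f(x)^2\mid O]$. Under $\mathsf R_0$, they are the same functions of the prior moments, and each is at least $1/9$.

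Use $\KL\le\chi^2$, the inequality $Q'\le Q/q$, and the law of total variance.The $i$th term in the chain rule for $\KL(\mathsf P_0\,\|\,\mathsf R_0)$ is then at most
\[
\frac Cq\{\Phi(\nu)-\E\,\Phi(\nu_O)\}\le\frac{C\eps^2}{qk}\,I(f;O).
\]
Apply \eqref{eq:mi} with $P_*$ the law that has $m=g=\bar f$ and $\theta=0$. This gives $I(f;O)\le9N\int\Var_\nu(f(x))\,dQ'(x)\le CNt$. Summing over $i$ and using \eqref{eq:level},
\[
\KL(\mathsf P_0\,\|\,\mathsf R_0)\le\frac{CN^2t\eps^2}{qk}\le\frac{CA^4\eps^2}{qt^3k}\le\frac{CA^5}{\eps^4k}.
\]
By Pinsker's inequality and \eqref{eq:dep}, $k\le CA^5\eps^{-4}$.

\medskip\noindent
\textbf{Step 4.} (Sharpness.) We use the differencing idea of Yatchew (1997). Sort the observations by $X$, breaking ties by index, and form $n=\lfloor N/2\rfloor$ disjoint adjacent pairs. Let $\nabla$ denote the difference within a pair, and let $\hat\theta=\sum\nabla D\,\nabla Y/\sum(\nabla D)^2$, with $0/0=0$. With $V=Y-\E[Y\mid D,X]$ and a nonzero denominator,
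\[
\hat\theta-\theta=\frac{\sum\nabla D\,\{(1-\theta)\nabla g+\nabla V\}}{\sum(\nabla D)^2}.
\]
Given the covariates, the terms from different pairs are independent and bounded. Each term of the denominator has mean at least $4/9$. The mean of the numerator is at most
\[
\sum|\nabla m\,\nabla g|\le\sum|\nabla X|^{1/2}\le\sqrt n
\]
in absolute value. By Chebyshev's inequality, $\hat\theta-\theta=O_P(N^{-1/2})$ uniformly over $Q$ and $\cC(Q,\cG_{1/4})$.

For a large enough $A$, rejecting when $\hat\theta>A/(2\sqrt N)$ therefore satisfies Assumption \ref{ass:const} for all $N\ge A^2$. For $N<A^2$ the set of alternatives is empty, and the test that never rejects suffices. \qed

\subsection{Proofs of Theorem \ref{thm:comp} and Corollary \ref{cor:equiv}}

In case (a), let $Z=(D,Y)$. In case (b), let $Z=D$. Thus $Z$ takes at most four values. Let $p(x)=(p_z(x))_z$ be its conditional probability vector, so that $g$ is a sum of at most two coordinates of $p$.

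For a set $S$ with $Q(S)>0$, a \emph{real pair} is a draw of $(X,Z)$ given $X\in S$. A \emph{shuffled pair} takes $X$ from one real pair and $Z$ from an independent one. The subscript $S$ denotes conditioning on $X\in S$, and $\bar g=\E_S\,g(X)$.

\medskip\noindent
\textbf{Step 1.} (A distinguisher.) We construct a randomized $\{0,1\}$-valued function $T$ of $L$ pairs, and a number $\gamma$, such that for every $S$,
\begin{equation}\label{eq:dist}
\Var_S(g)>\gamma\quad\Longrightarrow\quad
\E\,T(\text{shuffled pairs})-\E\,T(\text{real pairs})\ge1/3 .
\end{equation}

In case (a), let $T$ be the test, $L=N$ and $\gamma=\delta/4$. Real pairs have $\theta=0$ and $m=g$. In a shuffled pair, $(D,Y)$ is independent of $X$, with both means equal to $\bar g$ and covariance $\Var_S(g)$. This is the law \eqref{eq:plr} with both nuisance functions equal to the constant $\bar g$ and with
\[
\theta=\frac{\Var_S(g)}{\bar g(1-\bar g)}\ge4\Var_S(g).
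\]
So \eqref{eq:dist} holds.

In case (b), let $L=N\vee\lceil3/\delta^2\rceil$ and $\gamma=4\delta$. Compute $\hat\kappa$ from the first $N$ pairs with $Y=D$. Let $\bar D$ be the mean of all $L$ labels, and put $T=1\{\hat\kappa\ge\bar D(1-\bar D)-2\delta\}$. Shuffled pairs have $\kappa=\bar g(1-\bar g)$, and real pairs have $\kappa=\bar g(1-\bar g)-\Var_S(g)$. For either kind of pair, with probability at least $1-1/4-1/12=2/3$, both $|\hat\kappa-\kappa|\le\delta$ and $|\bar D-\bar g|\le\delta$. On this event, $T=1$ for shuffled pairs, and $T=0$ for real pairs if $\Var_S(g)>4\delta$. So \eqref{eq:dist} holds again.

\medskip\noindent
\textbf{Step 2.} (A useful split.) From $2L$ real pairs in $S$, construct a $\{0,1\}$-valued function $h_S$ as follows. Choose a position $j\in\{1,\dots,L\}$ and a value $z$ of $Z$ uniformly at random. Fill the positions before $j$ with shuffled pairs and the positions after $j$ with real pairs, using each sampled pair at most once. Fix the random bits of $T$. Let $h_S(x)$ be the value of $T$ when $(x,z)$ is placed in position $j$.

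Let $a_j$ be the mean of $T$ when exactly the first $j$ pairs are shuffled. The two laws that define $a_j$ and $a_{j-1}$ differ only in position $j$, so
\[
a_j-a_{j-1}=-\sum_z\E\big[\Cov_S(p_z,h_S)\mid j,z\big].
\]
Suppose that $\Var_S(g)>\gamma$. Summing over $j$ and using \eqref{eq:dist} gives $|\E\,\Cov_S(p_z,h_S)|\ge1/(12L)$. Splitting $S$ according to $h_S$ lowers the within-cell variance of $p_z$ by at least $4\Cov_S(p_z,h_S)^2$, and raises that of no coordinate. By Jensen's inequality, the expected reduction in the within-cell variance of $p$ is at least
\begin{equation}\label{eq:gain}
1/(36L^2).
\end{equation}

\medskip\noindent
\textbf{Step 3.} (The algorithm.) Let $w=1/\lceil L/\sqrt\gamma\,\rceil$. Let $\Gamma$ be the grid of vectors indexed by $z$ with coordinates in $\{0,w,2w,\dots,1\}$, and let $J=|\Gamma|\le(1+1/w)^4$. Put $R=\lceil L^2/\gamma\rceil$ and $n=\lceil JL^2/\gamma\rceil$.

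We maintain a $\Gamma$-valued predictor $\hat p_t$, starting from a constant probability vector $\hat p_0$. Its level sets are called cells. Round $t=0,\dots,R-1$ has two stages.
\begin{itemize}
\item[(i)] Draw $n$ fresh observations. In each cell $S$ that receives at least $2L$ of them, construct $h_S$ from the first $2L$ and split $S$ accordingly. Leave the other cells intact. This gives a partition into at most $2J$ parts.
\item[(ii)] Draw $n$ more observations. On each part, let $\hat p_{t+1}$ be the empirical probability vector of $Z$, rounded to $\Gamma$. Use $\hat p_0$ if the part receives no observation.
\end{itemize}
At the end, choose $t$ uniformly from $\{0,\dots,R-1\}$. Let $\hat g$ be the sum of the coordinates of $\hat p_{t+1}$ that correspond to $D=1$.

Evaluating $\hat p_t$ at a point takes at most $t$ calls to $T$. All of $L$, $R$, $J$ and $n$ are polynomial in $N/\delta$, so the resource bounds hold.

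\medskip\noindent
\textbf{Step 4.} (Error of the algorithm.) Let $\bar p_t$ be the conditional mean of $p$ on the parts formed in round $t$. Suppose that a part has probability $q$ and receives $B$ observations in stage (ii). Given $B$, the expected squared error of its probability vector before rounding is at most $2/(B+1)$. Also, $\E[1/(B+1)]\le1/(nq)$. Rounding moves the vector by at most $w$. Hence
\[
\E\|\hat p_{t+1}-\bar p_t\|^2\le\zeta:=2w^2+8J/n\le10\gamma/L^2 .
\]

Call a cell $S$ \emph{active} if $Q(S)\ge16L/n$ and $\Var_S(g)>\gamma$. Let $b_t$ be the expected total probability of the active cells in round $t$. By Chebyshev's inequality, an active cell receives at least $2L$ observations in stage (i) with probability at least $1/2$. On that event, the first $2L$ of them are independent real pairs.

The predictor $\hat p_t$ is constant on cells, so its squared error is at least the average within-cell variance of $p$. By \eqref{eq:gain} and the Pythagorean identity,
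\[
\E\|p-\hat p_{t+1}\|^2=\E\|p-\bar p_t\|^2+\E\|\bar p_t-\hat p_{t+1}\|^2
\le\E\|p-\hat p_t\|^2-\frac{b_t}{72L^2}+\zeta .
\]
Since $\|p-\hat p_0\|^2\le2$, summing over the rounds gives
\[
\frac1R\sum_{t=0}^{R-1}b_t\le72L^2(2/R+\zeta)\le C\gamma .
\]

The cells with probability below $16L/n$ have total probability at most $16LJ/n\le16\gamma$. Every other inactive cell has $\Var_S(g)\le\gamma$. The expected within-cell variance of $g$ in round $t$ is therefore at most $17\gamma+b_t$, and splitting does not increase it. Another use of the Pythagorean identity yields
\[
\E\|\hat g-g\|^2\le17\gamma+\frac1R\sum_{t=0}^{R-1}b_t+2\zeta\le C\delta .
\]
This proves the theorem.

\medskip\noindent
\textbf{Step 5.} (The corollary.) Theorem \ref{thm:comp}(b) shows that (i) implies (ii). Conversely, learn $m$ and $\ell$ with mean squared error $\delta/8$, and clip the estimates to $[0,1]$. Average the product of the residuals over $\lceil64/\delta^2\rceil$ fresh observations. By \eqref{eq:bias}, the resulting estimator of $\kappa$ has mean absolute error at most $\delta/4$. Markov's inequality gives (i). \qed

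\end{document}
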